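# Optimal-order edge element error estimates for the control of quasilinear magnetostatic fields in piecewise smooth materials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the lowest order edge element discretization of an optimal control problem for three-dimensional quasilinear magnetostatics with solenoidal currents. Yousept (2013) stated the order $(1+2\epsilon)/4$ for the $L^2$-error of the control, where $\frac12+\epsilon$ is the smaller of the Maxwell regularity exponents $s$ of the domain and $s_c$ of the control region. We assume quadratic growth at the optimal control, a desired field in $H(\operatorname{div})\cap L^4$, and a piecewise smooth material law with smooth interfaces that is nonmagnetic near the boundary and near the control region. We then prove the order $s_c\ge\frac12+\epsilon$ on quasi-uniform meshes that need not resolve the interfaces. If the optimal control is nonzero, the error is equivalent to the best approximation error. If the interfaces are resolved to second order, the solenoidal part of the discrete control converges with order $1+2\epsilon$. For these materials, quadratic growth holds for an open dense set of desired fields. A second estimate under quadratic growth needs only a Lipschitz Jacobian and $L^q$-bounds, $q>3$, for the adjoint and linearized fields. Finally, an example with a measurable reluctivity shows that the hypotheses stated in 2013 do not by themselves imply any algebraic rate.

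**Key words.** optimal control, quasilinear magnetostatics, edge elements, quasi-optimality, superconvergence, second-order conditions

**AMS subject classifications.** 49K20, 49M25, 35Q60, 65N30

## 1. Introduction

Ferromagnetic materials saturate, so their reluctivity $\nu$ depends on the strength of the magnetic induction. Let $\Omega$ and $\Omega_c$ be bounded Lipschitz polyhedra in $\mathbb R^3$ such that $\overline\Omega_c\subset\Omega$ and $\partial\Omega$ is connected. A current $u$ in the coil region $\Omega_c$ generates a vector potential $y=G(u)$ through
$$
\operatorname{curl}\big(\nu(x,|\operatorname{curl}y|)\operatorname{curl}y\big)=\chi_{\Omega_c}u,\quad \operatorname{div}y=0\ \text{ in }\Omega,\qquad y\times n=0\ \text{ on }\partial\Omega .
$$
Conservation of charge restricts $u$ to
$$U:=\{u\in L^2(\Omega_c)^3: u\perp\nabla H^1(\Omega_c)\}.$$
Given $y_d\in L^2(\Omega)^3$ and $\kappa>0$, we consider
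$$
\min_{u\in U}\ f(u):=\frac12\int_\Omega|G(u)-y_d|^2dx+\frac\kappa2\int_{\Omega_c}|u|^2dx. \tag{P}
$$

Yousept [24] derived the optimality system of (P), discretized state and control by lowest order Nédélec elements, and proved convergence of the discrete optimal controls $\bar u_h$ along subsequences. His final result [24, Theorem 5.8] is the estimate
$$
\|\bar u-\bar u_h\|_{L^2(\Omega_c)}\le c\,h^{(1+2\epsilon)/4},\qquad \tfrac12+\epsilon=\min\{s,s_c\}, \tag{1.1}
$$
where $s,s_c\in(\frac12,1]$ are the regularity exponents of $\Omega$ and $\Omega_c$ in (2.1) below. Its hypotheses are quadratic growth at $\bar u$, the regularity $\operatorname{curl}G(\bar u)\in H(\operatorname{curl})$, and a simply connected $\Omega_c$ with a nonmagnetic neighborhood.

Our main result, Theorem 5.2, concerns piecewise smooth materials with smooth interfaces, placed away from $\partial\Omega$ and from the coil (Assumption 4.1). Under quadratic growth and the mild condition (4.1) on $y_d$, it gives
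$$
\|\bar u-\bar u_h\|_{L^2(\Omega_c)}\le c\,h^{s_c},\qquad \|\bar u-\Pi\bar u_h\|_{L^2(\Omega_c)}\le c\,(h^{1+2\epsilon}+d_h).
$$
Here $\Pi$ is the Helmholtz projection onto $U$, and $d_h\le h$ measures how well the mesh resolves the interfaces. The first exponent is at least twice that of (1.1), whatever the corners of $\Omega$ and the position of the interfaces in the mesh. For $\bar u\neq0$ the error is in fact equivalent to the best approximation error in the control space. If $d_h=O(h^2)$, the second exponent is four times that of (1.1). The regularity of the solution is proved rather than assumed, and the coil may have any topology. For these materials, quadratic growth holds for an open dense set of $y_d$ (Proposition 4.4).

Theorem 5.3 treats general materials with a Lipschitz Jacobian, again under quadratic growth. It allows unbounded fields and uses no second derivative of the material law. Suppose that the regularity hypothesis of [24] is imposed on the adjoint and linearized states as well. Then the exponent in (1.1) improves on every Lipschitz polyhedron. It doubles if $s\ge\frac34$ or if the magnetic material stays away from $\partial\Omega$ (Corollary 5.4).

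Some hypothesis beyond those of [24] is unavoidable. The bound [24, (5.39)] needs a discretization estimate for the state of $\Pi\bar u_h$, while regularity is assumed there only for the state of $\bar u$. Theorem 6.1 gives data that meet all hypotheses of [24, Theorem 5.8] and for which the error decays no faster than a power of $|\log h|^{-1}$. The other results of [24] that we use are unaffected. We do not know whether the hypotheses of Theorem 5.3 hold for general iron cores with edges, such as the one in the numerical example of [24].

Later work on the control of quasilinear Maxwell systems includes the optimality theories in [4, 21]. Discretizations of linear control problems are analyzed in [2, 22, 23], and error estimates for the nonlinear state equation alone are given in [9]. Error estimates for scalar quasilinear control problems are known when the coefficient depends on the state rather than on its gradient [3, 6]. We know of no earlier improvement of (1.1). We use quadratic growth as in [24], and our duality argument is of the Aubin–Nitsche type developed for quasilinear equations in [8]. The gain of accuracy under $\Pi$ is analogous to the postprocessing of [20]. The main technical step is Lemma 3.2, which needs no maximum norm estimate for discrete fields. This is what admits both singular fields and unresolved interfaces.

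Section 2 fixes the assumptions. Section 3 contains the perturbation lemma and second-order conditions, and section 4 the regularity theory. The error estimates are proved in section 5, and the counterexample is given in section 6.

## 2. Preliminaries

We use the same symbols for scalar and vector function spaces. The inner product and norm of $L^2(\Omega)$ are $(\cdot,\cdot)$ and $\|\cdot\|$, and those of $L^2(\Omega_c)$ carry the subscript $c$. Distances are taken in $L^2$, and $U_1$ is the closed unit ball of $U$. Constants $c>0$ never depend on $h$. We write $\Pi$ for the orthogonal projection of $L^2(\Omega_c)$ onto $U$, and $\Pi_0$ for that of $L^2(\Omega)$ onto $(\nabla H_0^1(\Omega))^\perp$.

There are $s,s_c\in(\frac12,1]$, equal to $1$ for convex domains, such that
$$
\begin{gathered}
H_0(\operatorname{curl})\cap H(\operatorname{div}),\quad H(\operatorname{curl})\cap H_0(\operatorname{div})\ \hookrightarrow H^s(\Omega),\\
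H(\operatorname{curl};\Omega_c)\cap U\hookrightarrow H^{s_c}(\Omega_c).
\end{gathered}\tag{2.1}
$$
These embeddings are due to Amrouche, Bernardi, Dauge, and Girault; see [24, (4.2), (5.25)]. We set $\epsilon=\min\{s,s_c\}-\frac12$.

Let $F(x,b)=\nu(x,|b|)b$. Primes on $F$ denote derivatives in $b\in\mathbb R^3$, and we usually omit $x$. The following assumption holds throughout.

**Assumption 2.1.** There are constants $0<\underline\nu<\nu_0\le\overline\nu$ with the following properties.

(a) The function $\nu$ is Carathéodory, $\underline\nu\le\nu\le\nu_0$, and $\nu(x,t)\to\nu_0$ as $t\to\infty$. The difference quotients of $t\mapsto\nu(x,t)t$ lie in $[\underline\nu,\overline\nu]$, and $F(x,\cdot)\in C^1(\mathbb R^3)$.

(b) The Jacobian $F'(x,\cdot)$ is Lipschitz continuous, uniformly in $x$.

Part (a) is the setting of [24, Assumptions 2.1 and 3.4], while (b) is additional. Since $F$ is the gradient of $b\mapsto\int_0^{|b|}\nu(x,t)t\,dt$, its derivatives are symmetric tensors. The eigenvalues of $F'$ are $\nu$ and $\partial_t(\nu t)$, so that
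$$\underline\nu I\le F'\le\overline\nu I.$$
In particular, $F$ is strongly monotone and Lipschitz continuous.

We fix a closed set $N\subset\overline\Omega$, possibly all of $\overline\Omega$, such that $\nu(x,\cdot)=\nu_0$ for $x\notin N$. The norm of $L^q(N)$ is written $\|\cdot\|_q$.

## 3. Analysis of (P)

### 3.1. Formulation in terms of the induction

The space $\mathcal B=\operatorname{curl}H_0(\operatorname{curl})$ is closed in $L^2(\Omega)$, and its elements are solenoidal with zero normal trace. As $\partial\Omega$ is connected, $K\operatorname{curl}\phi:=\Pi_0\phi$ defines a compact operator $K:\mathcal B\to L^2(\Omega)$; see [24, (3.7)–(3.9)]. Moreover,
$$
(u,\phi)_c=(u,K\operatorname{curl}\phi)_c\qquad\forall u\in U,\ \phi\in H_0(\operatorname{curl}). \tag{3.1}
$$
For $u\in U$, the state and the adjoint state are $KB$ and $KP$, where $B,P\in\mathcal B$ solve
$$
(F(B),C)=(u,KC)_c,\qquad (F'(B)P,C)=(KB-y_d,KC)\qquad\forall C\in\mathcal B. \tag{3.2}
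$$
By [24, Theorem 3.3, Proposition 3.7, (3.37)], problem (P) has an optimal control, and $f$ is Gâteaux differentiable with $f'(u)v=(\kappa u+KP,v)_c$.

Let $\bar u$ be an optimal control with fields $\bar B,\bar P$, and put $A=F'(\bar B)$. Then
$$
(\kappa\bar u+K\bar P,v)_c=0\qquad\forall v\in U. \tag{3.3}
$$
Thus $\kappa\bar u+K\bar P$ is a gradient in $\Omega_c$, and $\bar u\in H(\operatorname{curl};\Omega_c)\cap U\subset H^{s_c}(\Omega_c)$. We say that $\bar u$ has *quadratic growth* if, for some $r>0$,
$$
f(\bar u+w)\ge f(\bar u)+\tfrac r2\|w\|_c^2\qquad\text{for all sufficiently small }w\in U. \tag{3.4}
$$
For $v\in U$, the linearized field $Z_v\in\mathcal B$ is defined by
$$
(AZ_v,C)=(v,KC)_c\qquad\forall C\in\mathcal B. \tag{3.5}
$$

**Definition 3.1.** For $3<q\le4$, condition $(\mathrm R_q)$ means that
$$\|\bar P\|_q+\sup_{v\in U_1}\|Z_v\|_q<\infty.$$
Suppose that $(\mathrm R_4)$ holds and that
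$$
F(x,\cdot)\in C^3(\mathbb R^3),\qquad |F''|+|F'''|\le c. \tag{3.6}
$$
Then $\Phi_v:=F''(\bar B)[\bar P,Z_v]$ lies in $L^2(\Omega)$. We define $Y_v\in\mathcal B$ and a symmetric form $\mathcal H$ on $U$ by
$$
\begin{aligned}
(AY_v,C)&=(KZ_v,KC)-(\Phi_v,C)\qquad\forall C\in\mathcal B,\\
\mathcal H(w,v)&=\kappa(w,v)_c+(KZ_w,KZ_v)-(\Phi_v,Z_w)=\kappa(w,v)_c+(AY_v,Z_w).
\end{aligned}
$$
Condition $(\mathrm R_\infty)$ means that (3.6) holds and that $\bar P$, $Z_v$, $Y_v$ are bounded in $L^\infty(N)$, uniformly for $v\in U_1$.

### 3.2. Perturbations of the optimality system

For a closed subspace $\mathcal W\subset\mathcal B$, let $\eta(\mathcal W)$ be the supremum of the distances from $\mathcal W$ of $\bar B$, $\bar P$, and $Z_v$, $v\in U_1$. When we work under $(\mathrm R_\infty)$, the fields $Y_v$, $v\in U_1$, are included as well.

**Lemma 3.2.** *Let $\eta=\eta(\mathcal W)$, $\delta\in[0,1]$, and $w,v\in U_1$. Suppose that $B,P\in\mathcal W$ satisfy, for all $C\in\mathcal W$,*
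$$
\begin{aligned}
|(F(B),C)-(\bar u+w,KC)_c|&\le\delta\|C\|,\\
|(F'(B)P,C)-(KB-y_d,KC)|&\le\delta\|C\|.
\end{aligned}\tag{3.7}
$$

(i) *Under $(\mathrm R_q)$ with $3<q\le4$,*
$$
|(K(P-\bar P),v)_c-\Lambda(w,v)|\le c\big(\|w\|_c^{q-2}+(\eta+\delta)^{2-4/q}\big),
$$
*where $\Lambda(w,v)=(KZ_w,KZ_v)-((F'(\bar B+Z_w)-A)\bar P,Z_v)$.*

(ii) *Under $(\mathrm R_\infty)$,*
$$
|(\kappa w+K(P-\bar P),v)_c-\mathcal H(w,v)|\le c\big(\|w\|_c^2+\eta^2+\delta\big).
$$

*The constants do not depend on $\mathcal W,\delta,w,v,B,P$.*

*Proof.* Put $E=B-\bar B$, $E_0=E-Z_w$, and $D=P-\bar P$. Set
$$
\theta=1-\tfrac2q,\quad t=\eta+\delta+\|w\|_c^{q/2}\quad\text{in case (i)},
$$
$$
q=\infty,\quad\theta=1,\quad t=\eta+\delta+\|w\|_c\quad\text{in case (ii)}.
$$
Since $0\in\mathcal W$, the number $t$ is bounded by a fixed constant.

Let $m(\xi)=\chi_N\min\{1,|\xi|\}$ and $R(\xi)=F(\bar B+\xi)-F(\bar B)-A\xi$. The function $m$ is subadditive, and Assumption 2.1 gives
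$$
|F'(b+\xi)-F'(b)|\le c\,m(\xi),\qquad |R(\xi)|\le c\,m(\xi)|\xi|.
$$
We repeatedly use that $m(\xi)^a\le|\xi|^{a'}$ for $0<a'\le a$.

*Step 1: the state.* By (3.2) and (3.5), the field $B^*=\bar B+Z_w$ satisfies
$$(F(B^*),C)=(\bar u+w,KC)_c+(R(Z_w),C)\qquad\forall C\in\mathcal B.$$
In case (i), $\|R(Z_w)\|\le c\|Z_w\|_q^{q/2}\le ct$. In case (ii), $\|R(Z_w)\|\le c\|Z_w\|\le ct$. Let $C^*$ be the orthogonal projection of $B^*$ onto $\mathcal W$, so that $\|B^*-C^*\|\le2\eta$. Céa's argument gives
$$
\underline\nu\|B-C^*\|^2\le(F(B)-F(C^*),B-C^*)\le(\delta+\|R(Z_w)\|+2\overline\nu\eta)\|B-C^*\|.
$$
Hence $\|E_0\|\le ct$. In both cases $\|w\|_c\le t^\theta$, and so $\|E\|\le ct^\theta$.

In case (i) we have $2/\theta\ge q$, and therefore
$$
\int m(E)^{2/\theta}dx\le c\big(\|E_0\|^2+\|Z_w\|_q^q\big)\le ct^2 .
$$
In case (ii) the same bound follows from $\|E\|\le ct$. Since $\frac\theta2+\frac1q=\frac12$, Hölder's inequality yields
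$$
\|m(E)\bar P\|+\|m(E)Z_v\|\le ct^\theta. \tag{3.8}
$$

*Step 2: the adjoint state.* By (3.2), the second residual in (3.7) equals
$$
\rho(C)=(F'(B)D,C)+((F'(B)-A)\bar P,C)-(KE,KC),\qquad C\in\mathcal B .
$$
Thus $|(F'(B)D,C)|\le ct^\theta\|C\|$ on $\mathcal W$, and Céa's argument gives $\|D\|\le c(\eta+t^\theta)\le ct^\theta$. It follows that $|\rho(C)|\le ct^\theta\|C\|$ on all of $\mathcal B$. Splitting $Z_v$ into its projection onto $\mathcal W$ and a remainder, we find
$$|\rho(Z_v)|\le c(\delta+t^\theta\eta)\le c(\delta+t^{2\theta}).$$
By (3.8), $|((F'(B)-A)D,Z_v)|\le ct^{2\theta}$. As $(AD,Z_v)=(KD,v)_c$, we obtain
$$
(KD,v)_c=(KE,KZ_v)-((F'(B)-A)\bar P,Z_v)+O(\delta+t^{2\theta}). \tag{3.9}
$$

*Step 3: case (i).* Here $2\theta\le1$. The first two terms on the right of (3.9) differ from $\Lambda(w,v)$ by at most
$$
c\|E_0\|+c\|m(E_0)\|_{1/\theta}\|\bar P\|_q\|Z_v\|_q\le c\|E_0\|+c\|E_0\|^{2\theta}\le ct^{2\theta}.
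$$
Since $\delta\le ct^{2\theta}$ and $q\theta=q-2$, this proves (i).

*Step 4: case (ii).* By (3.6), $|F'(B)-A-F''(\bar B)E|\le c\chi_N|E|^2$. Since $\bar P$ and $Z_v$ are bounded on $N$, (3.9) becomes
$$
(KD,v)_c=(AY_v,Z_w)+(AY_v,E_0)+O(\delta+t^2).
$$
The first residual in (3.7) equals $\rho_0(C)=(AE_0+R(E),C)$. Its norm is at most $\delta$ on $\mathcal W$ and at most $ct$ on $\mathcal B$. Therefore
$$
|(AY_v,E_0)|\le|\rho_0(Y_v)|+|(R(E),Y_v)|\le c(\delta+t\eta)+c\|E\|^2\|Y_v\|_\infty\le c(\delta+t^2).
$$
This proves (ii). ∎

### 3.3. Second-order conditions

The next result supplies, under its hypotheses, the second-order analysis left open in [24, Remark 5.7].

**Proposition 3.3.** *Assume $(\mathrm R_4)$ and (3.6). Then*
$$
f(\bar u+w)=f(\bar u)+\tfrac12\mathcal H(w,w)+O(\|w\|_c^3),\qquad w\in U_1. \tag{3.10}
$$
*Moreover, the following are equivalent: $\bar u$ has quadratic growth; $\mathcal H$ is coercive on $U$; $\mathcal H(v,v)>0$ for all $v\in U\setminus\{0\}$.*

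*Proof.* Taylor's formula gives
$$|\kappa(w,v)_c+\Lambda(w,v)-\mathcal H(w,v)|\le c\|Z_w\|_4^2\|\bar P\|_4\|Z_v\|_4.$$
Apply Lemma 3.2(i) with $q=4$, $\mathcal W=\mathcal B$, and $\eta=\delta=0$. In view of (3.3), we get
$$|f'(\bar u+w)v-\mathcal H(w,v)|\le c\|w\|_c^2\|v\|_c.$$
The mean value theorem yields (3.10), and hence the first equivalence. By (3.5), $\mathcal H(w,v)=(\kappa v+KY_v,w)_c$. So $\mathcal H$ is represented by a self-adjoint compact perturbation of $\kappa I$, for which positivity and coercivity coincide. ∎

## 4. Regularity

We now derive the conditions of Definition 3.1 from assumptions on the data alone.

**Assumption 4.1.** The set $N$ is a compact subset of $\Omega\setminus\overline\Omega_c$. It contains a compact $C^\infty$ surface $\Sigma$ without boundary, possibly empty or disconnected. For each component $\Omega_k$ of $\Omega\setminus\Sigma$, the restriction of $F$ to $\Omega_k\times\mathbb R^3$ extends to a function in $C^3(\overline\Omega_k\times\mathbb R^3)$. These functions satisfy (3.6) and $|\nabla_xF|\le c(1+|b|)$.

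There is no restriction on the size of the jumps or of the nonlinearity. For instance, the law of [24, Example 3.5] is admissible for smooth, mutually separated iron bodies surrounded by air and away from the coil. For the sharpest estimate we also require that
$$
\operatorname{div}y_d\in L^2(\Omega),\qquad y_d\in L^4\text{ in a neighborhood of }N. \tag{4.1}
$$

Below, "piecewise" means up to $\Sigma$ from either side. We use two known facts about linear transmission problems. Let $\psi\in H^1$ solve $\operatorname{div}(M\nabla\psi+T)=0$ in a small ball, with $M$ symmetric, bounded, and uniformly positive definite. Then the following hold on smaller balls.

* **(L1)** If $M$ is piecewise Lipschitz and $T$ is piecewise $H^1$, then $\nabla\psi$ is piecewise $H^1$ [19, Chapter 4].
* **(L2)** If $M$ and $T$ are piecewise Hölder continuous, then so is $\nabla\psi$, possibly with a smaller exponent [17, 18].

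In both cases the resulting norm is bounded by a constant times the sum of $\|\nabla\psi\|_{L^2}$ and the corresponding norm of $T$.

**Lemma 4.2.** *Under Assumption 4.1, $\bar B$ is piecewise Lipschitz, locally in $\Omega\setminus\overline\Omega_c$. The bounds depend on $\bar u$ only through a bound for $\|\bar u\|_c$.*

The proof is given in the appendix.

**Theorem 4.3.** *Let Assumption 4.1 hold.*

(a) *Each of $\bar B$, $\bar P$, and $Z_v$ is the sum of a field in $H^s(\Omega)$ that vanishes on $N$ and a piecewise $H^1$ field. In particular, $(\mathrm R_4)$ holds. The bounds are uniform for $v\in U_1$ and for $\bar u,y_d$ in bounded subsets of $L^2$.*

(b) *If (4.1) also holds, then $Y_v$ has such a decomposition, uniformly for $v\in U_1$, and $(\mathrm R_\infty)$ holds.*

*Proof.* Each $V\in\{\bar P,Z_v,Y_v\}$ satisfies $\operatorname{div}V=0$ and $\operatorname{curl}(AV+\Phi)=g$ in $\Omega$, where $(g,\Phi)$ is, respectively,
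$$
(K\bar B-\Pi_0y_d,\,0),\qquad(\chi_{\Omega_c}v,\,0),\qquad(KZ_v,\,\Phi_v).
$$
In each case $\operatorname{div}g=0$. On a ball, a solenoidal $g\in L^p$, $1<p<\infty$, can be written as $\operatorname{curl}T$ with $\|T\|_{W^{1,p}}\le c\|g\|_{L^p}$ [7]. There $AV+\Phi-T$ is a gradient $\nabla\psi$, and
$$
\operatorname{div}\big(A^{-1}\nabla\psi+A^{-1}(T-\Phi)\big)=0. \tag{4.2}
$$
By Lemma 4.2, $A^{-1}$ and $F''(\bar B)$ are piecewise Lipschitz near $N$.

(a) Take $p=2$ and apply (L1) to (4.2). This shows that $\bar P$ and $Z_v$ are piecewise $H^1$ in a neighborhood of $N$, as is $\bar B$. Let $\zeta$ be a smooth cutoff function, supported in this neighborhood and equal to $1$ near $N$. For each of the three fields $V$, the product $\zeta V$ is piecewise $H^1$. Outside $N$ the law is linear with constant coefficient, so $\operatorname{curl}V\in L^2(\Omega\setminus N)$. Hence $(1-\zeta)V\in H(\operatorname{curl})\cap H_0(\operatorname{div})\subset H^s(\Omega)$.

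(b) The fields $K\bar B$, $KZ_v$, and $y_d-\Pi_0y_d$ have curl and divergence in $L^2$. They therefore lie in $H^1_{\rm loc}\subset L^4_{\rm loc}$, and we may take $p=4$ near $N$. Then $T$ is Hölder continuous, and by (L2) the fields $\bar P$ and $Z_v$ are piecewise Hölder continuous near $N$. Consequently $\Phi_v$ is both piecewise $H^1$ and piecewise Hölder continuous. Applying (L1) and (L2) to (4.2) gives the same two properties for $Y_v$ near $N$. Since $\Phi_v=0$ outside $N$, the cutoff argument of (a) completes the proof. ∎

**Proposition 4.4.** *Let Assumption 4.1 hold and fix $\kappa>0$. The set of $y_d$ for which every optimal control has quadratic growth is open and dense in $L^2(\Omega)$.*

*Proof. Density.* We use the segment argument familiar from the theory of nearest points. Let $0<\lambda<1$. Let $\bar u$ be optimal for the data $(y_d,\kappa/(1-\lambda))$, whose cost we call $\tilde f$, and put $\bar y=G(\bar u)$. Comparison with $u=0$ gives $\|\bar y-y_d\|\le\|y_d\|$. Hence $y_d^\lambda=(1-\lambda)y_d+\lambda\bar y$ tends to $y_d$ as $\lambda\to0$.

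Up to an additive constant, the cost for the data $(y_d^\lambda,\kappa)$ is
$$(1-\lambda)\tilde f(u)+\tfrac\lambda2\|G(u)-\bar y\|^2.$$
Since $G$ is injective on $U$, its only minimizer is $\bar u$. Using (3.10) and $G'(\bar u)v=KZ_v$, we get $\mathcal H(v,v)\ge\lambda\|KZ_v\|^2$. By (3.1) and (3.5), $KZ_v=0$ implies $v=0$. Proposition 3.3 now gives quadratic growth.

*Openness.* Let $y_d$ belong to the set, let $y_d^n\to y_d$, and suppose that $u_n$ is optimal for $y_d^n$ without quadratic growth. Along a subsequence, $u_n\rightharpoonup\bar u$. The corresponding fields satisfy
$$\underline\nu\|B_n-\bar B\|^2\le(u_n-\bar u,K(B_n-\bar B))_c\to0,$$
because $K$ is compact. By lower semicontinuity, $\bar u$ is optimal for $y_d$.

Boundedness and Lipschitz continuity of $F'$ and $F''$ give $F'(B_n)\to A$ and $F''(B_n)\to F''(\bar B)$ in $L^4(N)$. Subtracting the linear equations and using $(\mathrm R_4)$, we see that $P_n\to\bar P$ and $Z_{v,n}\to Z_v$ in $L^2$, uniformly for $v\in U_1$. By Theorem 4.3(a), these fields are uniformly bounded in $L^4(N)$. Hölder's inequality then shows that $\mathcal H_n\to\mathcal H$ in norm. So $\mathcal H_n$ is coercive for large $n$, which contradicts Proposition 3.3. ∎

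Note that $y_d^\lambda$ satisfies (4.1) whenever $y_d$ does.

## 5. Finite element analysis

### 5.1. Discretization of (P)

We use the scheme of [24], with all integrals evaluated exactly. The tetrahedral meshes $\mathcal T_h$ are conforming, shape regular, and quasi-uniform, and they resolve $\Omega_c$. Let $V_h\subset H_0(\operatorname{curl})$ and $U_h\subset H(\operatorname{curl};\Omega_c)$ be the lowest order Nédélec spaces of the first family. Let $\Theta_h\subset H_0^1(\Omega)$ and $\Theta_{c,h}\subset H^1(\Omega_c)$ be the continuous piecewise linear spaces. Put
$$
X_h=V_h\cap(\nabla\Theta_h)^\perp,\qquad U_h^{feas}=U_h\cap(\nabla\Theta_{c,h})^\perp,\qquad \mathcal B_h=\operatorname{curl}X_h=\operatorname{curl}V_h\subset\mathcal B .
$$
For $u\in L^2(\Omega_c)$, the discrete state $y_h=G_h(u)\in X_h$ and adjoint state $p_h=p_h(u)\in X_h$ solve
$$
\begin{aligned}
(F(\operatorname{curl}y_h),\operatorname{curl}\phi_h)&=(u,\phi_h)_c,\\
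(F'(\operatorname{curl}y_h)\operatorname{curl}p_h,\operatorname{curl}\phi_h)&=(y_h-y_d,\phi_h)
\end{aligned}\qquad\forall\phi_h\in X_h. \tag{5.1}
$$
The discrete problem is
$$
\min_{u\in U_h^{feas}}\ f_h(u):=\tfrac12\|G_h(u)-y_d\|^2+\tfrac\kappa2\|u\|_c^2. \tag{P$_h$}
$$

We take the following facts from [24, (5.4), (5.19), Theorems 5.4 and 5.5]. On $X_h$ one has $\|\phi_h\|\le c\|\operatorname{curl}\phi_h\|$. The functional $f_h$ is Gâteaux differentiable on $L^2(\Omega_c)$, with $f_h'(u)v=(\kappa u+p_h(u),v)_c$. The solutions $\bar u_h$ of $(\mathrm P_h)$ satisfy
$$
\kappa\bar u_h+p_h(\bar u_h)|_{\Omega_c}\in\nabla\Theta_{c,h},\qquad\|\bar u_h\|_{H(\operatorname{curl};\Omega_c)}\le c. \tag{5.2}
$$
Every sequence of them with $h\to0$ has a subsequence that converges in $L^2(\Omega_c)$ to an optimal control of (P).

Let $\pi_h$ be the $L^2$-projection onto $U_h$. It maps $U$ into $U_h^{feas}$. Since $V_h|_{\Omega_c}\subset U_h$, we have $G_h(\pi_hu)=G_h(u)$, and therefore
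$$
f_h(\bar u_h)\le f_h(\pi_hu)\le f_h(u)\qquad\forall u\in U. \tag{5.3}
$$

Under Assumption 4.1, let $\Sigma(d)$ be the closed $d$-neighborhood of $\Sigma$. We choose $d_h\in[0,h]$ such that every tetrahedron lies in $\overline\Omega_k\cup\Sigma(d_h)$ for some $k$. The choice $d_h=h$ is always possible, and $d_h=0$ is possible if $\Sigma=\emptyset$. If the vertices of each tetrahedron lie in a single $\overline\Omega_k$, linear interpolation of the signed distance to $\Sigma$ shows that $d_h=O(h^2)$ is possible.

### 5.2. Error estimates

**Assumption 5.1.** The sequence $\bar u_h$ of solutions of $(\mathrm P_h)$ converges in $L^2(\Omega_c)$ to an optimal control $\bar u$ with quadratic growth.

We write $e_h=\operatorname{dist}(\bar u,U_h)$ and $\eta_h=\eta(\mathcal B_h)$. All estimates below are asserted for sufficiently small $h$.

**Theorem 5.2.** *Let Assumptions 4.1 and 5.1 and condition (4.1) hold. Then*
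$$
\|\bar u-\Pi\bar u_h\|_c\le c\,(h^{1+2\epsilon}+d_h),\qquad\|\bar u-\bar u_h\|_c\le c\,h^{s_c}. \tag{5.4}
$$
*If $\bar u\ne0$, then moreover*
$$
c^{-1}h\le e_h\le\|\bar u-\bar u_h\|_c\le c\,e_h. \tag{5.5}
$$
*In particular, if $\Omega_c$ is convex and $\bar u\neq0$, the order of convergence is exactly one.*

**Theorem 5.3.** *Let Assumption 5.1 hold, and let $(\mathrm R_q)$ hold for some $q\in(3,4]$. Then*
$$
\|\bar u-\bar u_h\|_c\le c\big(h^{s_c}+(h^s+\eta_h)^{2-4/q}\big).
$$

**Corollary 5.4.** *Let Assumption 5.1 hold, with any $y_d\in L^2(\Omega)$.*

(a) *If $\bar B$, $\bar P$, and all $Z_v$, $v\in U$, belong to $H(\operatorname{curl})$, then*
$$\|\bar u-\bar u_h\|_c\le c\big(h^{s_c}+h^{s\min\{1,\,4s/3\}}\big).$$
*If in addition $s\ge\frac34$ or $N\cap\partial\Omega=\emptyset$, then $\|\bar u-\bar u_h\|_c\le ch^{\frac12+\epsilon}$.*

(b) *Under Assumption 4.1, $\|\bar u-\bar u_h\|_c\le c(h^{\frac12+\epsilon}+d_h^{1/2})$.*

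The proofs need three lemmas, which rest on two published tools. First, there are uniformly $L^2$-bounded projections $\mathcal J_h$ onto the Lagrange, Nédélec, and Raviart–Thomas spaces, with or without boundary conditions, that commute with $\nabla$ and $\operatorname{curl}$ [5, 11]. Their errors are therefore bounded by a constant times the best approximation errors. Second, by [12, sections 5 and 6],
$$
\operatorname{dist}(z,U_h)\le ch^{s_c}\|z\|_{H^{s_c}(\Omega_c)},\qquad\operatorname{dist}(\phi,V_h)\le ch^s\|\phi\|_{H^s(\Omega)}\quad\text{if }\phi\times n=0. \tag{5.6}
$$

Let $\langle V\rangle$ denote the elementwise mean of a field $V$. The first inequality of the next lemma is a lowest order version of the local–global equivalence in [10].

**Lemma 5.5.** *For $V\in\mathcal B$ one has $\operatorname{dist}(V,\mathcal B_h)\le c\|V-\langle V\rangle\|$. Under Assumption 4.1,*
$$\eta_h\le c(h^s+d_h^{1/2}),$$
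*where the fields $Y_v$ may be included if (4.1) holds.*

*Proof.* Let $S$ be a face, $\omega_S$ the union of the adjacent tetrahedra, and $b_S$ the cubic face bubble. Let $j_S$ be the jump of the normal component of $\langle V\rangle$ across $S$, or that component itself if $S\subset\partial\Omega$. Since $(V,\nabla b_S)=0$,
$$
|j_S|\int_Sb_S=|(\langle V\rangle-V,\nabla b_S)|,\qquad\text{and so}\qquad h^{3/2}|j_S|\le c\|V-\langle V\rangle\|_{L^2(\omega_S)}.
$$
Average the fluxes of $\langle V\rangle$ on interior faces and set them to zero on boundary faces. The resulting Raviart–Thomas field is within $c\|V-\langle V\rangle\|$ of $V$. Hence so is $\mathcal J_hV=\operatorname{curl}\mathcal J_hKV\in\mathcal B_h$.

Now use the decomposition of Theorem 4.3. The $H^s$ part differs from its elementwise mean by $O(h^s)$. Let $W$ be the piecewise $H^1$ part, and extend each $W|_{\Omega_k}$ to $W_k\in H^1(\mathbb R^3)$. If $T\subset\overline\Omega_k\cup\Sigma(d_h)$, then
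$$
\|W-\langle W\rangle\|_{L^2(T)}\le\|W-\langle W_k\rangle\|_{L^2(T)}\le ch\|\nabla W_k\|_{L^2(T)}+2\sum_l\|W_l\|_{L^2(T\cap\Sigma(d_h))}.
$$
The trace theorem on surfaces parallel to $\Sigma$ gives $\|W_l\|_{L^2(\Sigma(d))}\le cd^{1/2}\|W_l\|_{H^1}$. Squaring and summing over $T$ completes the proof. ∎

**Lemma 5.6.** *For $z_h\in U_h^{feas}$ and $\phi_h\in X_h$,*
$$
\|z_h-\Pi z_h\|_c\le c\operatorname{dist}(\Pi z_h,U_h)\le ch^{s_c}\|z_h\|_{H(\operatorname{curl};\Omega_c)}, \tag{5.7}
$$
$$
|(\bar u_h-\Pi\bar u_h,\phi_h)_c|\le ch^{2s_c}\|\operatorname{curl}\phi_h\|. \tag{5.8}
$$
*If $y_h\in X_h$ and $\|\operatorname{curl}y_h\|\le c$, then*
$$
|(y_h-y_d,\phi_h)-(\Pi_0y_h-y_d,\Pi_0\phi_h)|\le ch^{s}\|\operatorname{curl}\phi_h\|. \tag{5.9}
$$
*If $\operatorname{div}y_d\in L^2(\Omega)$, then (5.9) holds with $h^{2s}$ in place of $h^s$.*

*Proof.* Estimate (5.7) is the standard Hodge mapping argument; cf. [14, Lemma 4.5]. The gradient $g=z_h-\Pi z_h$ is orthogonal to $\nabla\Theta_{c,h}$, and this space contains $\mathcal J_hg$. Thus
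$$\|g\|_c\le\|g-\mathcal J_hg\|_c=\|\Pi z_h-\mathcal J_h\Pi z_h\|_c,$$
and (2.1) and (5.6) give (5.7). The same argument in $\Omega$ gives
$$
\|\phi_h-\Pi_0\phi_h\|\le ch^s\|\operatorname{curl}\phi_h\|. \tag{5.10}
$$

For (5.8), write $\phi_h|_{\Omega_c}=z_h+\nabla\psi_h$ with $z_h\in U_h^{feas}$ and $\psi_h\in\Theta_{c,h}$. Then $\|z_h\|_{H(\operatorname{curl};\Omega_c)}\le c\|\operatorname{curl}\phi_h\|$. The field $\bar u_h-\Pi\bar u_h$ is orthogonal to both $U$ and $\nabla\Theta_{c,h}$. So the inner product in (5.8) equals $(\bar u_h-\Pi\bar u_h,z_h-\Pi z_h)_c$, and (5.7) and (5.2) give the bound.

The difference in (5.9) equals $((I-\Pi_0)(y_h-y_d),(I-\Pi_0)\phi_h)$, so (5.10) proves (5.9). If $\operatorname{div}y_d\in L^2$, the gradient $g=(I-\Pi_0)y_d$ lies in $H_0(\operatorname{curl})\cap H(\operatorname{div})$, and $\|g-\mathcal J_hg\|\le ch^s$. The field $\mathcal J_hg\in\nabla\Theta_h$ is orthogonal to $(I-\Pi_0)\phi_h$. Using (5.10) for both $y_h$ and $\phi_h$, we obtain the factor $h^{2s}$. ∎

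**Lemma 5.7.** *If $\bar u\ne0$, then $\liminf_{h\to0}e_h/h>0$.*

*Proof.* We have $\bar u\in H^1_{\rm loc}(\Omega_c)$. Let $\mathcal E$ be its symmetric gradient, and suppose that $\mathcal E=0$. Then $\bar u=a+b\times x$. The condition $\bar u\cdot n=0$ forces $b$ to be parallel to the normal of every face of $\Omega_c$. Hence $b=0$, and then $a=0$, a contradiction. So $\mathcal E\not\equiv0$ on some ball $O\Subset\Omega_c$.

Let $b_T$ be the element bubble with mean value one, and put $\mathcal E_h|_T=|T|^{-1}\int_Tb_T\mathcal E\,dx$ for the tetrahedra meeting $O$. Then $\mathcal E_h\to\mathcal E$ in $L^2(O)$. Fields in $U_h$ have zero symmetric gradient on each $T$, so integration by parts gives
$$\|\mathcal E_h\|_{L^2(T)}\le ch^{-1}\|\bar u-\pi_h\bar u\|_{L^2(T)}.$$
Therefore $\|\mathcal E_h\|_{L^2(O)}\le ce_h/h$, which proves the claim. ∎

In the following proofs we put $w=\Pi\bar u_h-\bar u\in U$. By Assumption 5.1, $\|w\|_c\to0$.

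*Proof of Theorem 5.2.* By Theorem 4.3, $(\mathrm R_\infty)$ holds. By Proposition 3.3, $\mathcal H$ is coercive. Let $B=\operatorname{curl}G_h(\bar u_h)$ and $P=\operatorname{curl}p_h(\bar u_h)$. By (3.1), (5.1), and Lemma 5.6, these fields satisfy (3.7) with $\mathcal W=\mathcal B_h$ and
$$\delta=c(h^{2s_c}+h^{2s})\le ch^{1+2\epsilon}.$$
For $v\in U$, (5.2) and (3.1) give $(\kappa\Pi\bar u_h+KP,v)_c=0$. Subtracting (3.3), we get
$$(\kappa w+K(P-\bar P),v)_c=0\qquad\forall v\in U.$$
If $w\neq0$, we apply Lemma 3.2(ii) with $v=w/\|w\|_c$. Coercivity and Lemma 5.5 yield
$$
\|w\|_c\le c(\|w\|_c^2+\eta_h^2+\delta)\le c\|w\|_c^2+c(h^{1+2\epsilon}+d_h).
$$
For small $h$ the quadratic term is absorbed, which proves the first estimate in (5.4). In particular, $\|w\|_c\le ch$. By (5.7),
$$
\|\bar u-\bar u_h\|_c\le\|w\|_c+c\operatorname{dist}(\bar u+w,U_h)\le c(e_h+h).
$$
The second estimate in (5.4) now follows from (5.6), and (5.5) follows from Lemma 5.7. ∎

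*Proof of Theorem 5.3.* By (5.8) and strong monotonicity,
$$\|G_h(\Pi\bar u_h)-G_h(\bar u_h)\|\le ch^{2s_c}.$$
Together with $\|\Pi\bar u_h\|_c\le\|\bar u_h\|_c$ and (5.3), this gives
$$
f_h(\bar u+w)\le f_h(\bar u_h)+ch^{2s_c}\le f_h(\bar u)+ch^{2s_c}. \tag{5.11}
$$

Let $u=\bar u+\lambda w$ with $0\le\lambda\le1$. We apply Lemma 3.2(i) twice, with $\lambda w$ in place of $w$. The solutions of (3.2) satisfy (3.7) with $\mathcal W=\mathcal B$ and $\delta=0$. By (3.1) and (5.9), the curls of $G_h(u)$ and $p_h(u)$ satisfy (3.7) with $\mathcal W=\mathcal B_h$ and $\delta=ch^s$. The term $\Lambda(\lambda w,\cdot)$ is the same in both cases and cancels. With $\mu_h=(h^s+\eta_h)^{2-4/q}$, we obtain
$$
|f'(u)w-f_h'(u)w|\le c(\|w\|_c^{q-2}+\mu_h)\|w\|_c .
$$
Now (3.4), (5.11), and the mean value theorem for $f-f_h$ give
$$
\tfrac r2\|w\|_c^2\le f(\bar u+w)-f(\bar u)\le c\big(h^{2s_c}+\|w\|_c^{q-1}+\mu_h\|w\|_c\big).
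$$
Since $q-1>2$, it follows that $\|w\|_c\le c(h^{s_c}+\mu_h)$. Finally, $\|\bar u_h-\Pi\bar u_h\|_c\le ch^{s_c}$ by (5.2) and (5.7). ∎

*Proof of Corollary 5.4.* (a) By the closed graph theorem, $v\mapsto Z_v$ is bounded from $U$ to $H(\operatorname{curl})$. By (2.1), the fields $\bar B$, $\bar P$, and $Z_v$, $v\in U_1$, are bounded in $H^s(\Omega)\hookrightarrow L^{6/(3-2s)}(\Omega)$. Lemma 5.5 gives $\eta_h\le ch^s$. We apply Theorem 5.3 with $q=\min\{4,6/(3-2s)\}>3$, for which $2-4/q=\min\{1,4s/3\}$. If $N\cap\partial\Omega=\emptyset$, interior $H^1$-regularity allows $q=4$.

(b) Combine Theorem 5.3 for $q=4$ with Theorem 4.3(a) and Lemma 5.5. ∎

## 6. A counterexample

We show that regularity of the optimal state alone yields no algebraic rate. The mechanism is the gap between arithmetic and harmonic means of a rough coefficient, as in the examples of Babuška and Osborn [1].

**Theorem 6.1.** *Let $\Omega=(-3,3)^3$ and $\Omega_c=(-2,-1)^3$. There exist $\kappa>0$, a bounded solenoidal $y_d$, and a reluctivity that satisfies Assumption 2.1 and equals $\nu_0$ near $\overline\Omega_c$, with the following properties. The unique optimal control is $\bar u=0$, it has quadratic growth, and its state is zero. Nevertheless, on a sequence of uniform meshes with $h\to0$, all solutions of $(\mathrm P_h)$ satisfy*
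$$\|\bar u-\bar u_h\|_c\ge c\,|\log h|^{-6}.$$

*Proof.* Divide $\Omega$ into cubes of side $8^{-n}$ and each cube into the six Kuhn tetrahedra. Let $Q=(0,1)^3$ and $\nu_0=1$.

*Step 1: the material.* Let $\tau$ be $1$-periodic, with the values $1,-1,-1,1,-1,1,1,-1$ on the consecutive eighths of $(0,1)$. The sets $\{0,3,5,6\}$ and $\{1,2,4,7\}$ have equal sums and equal sums of squares. Hence $\tau$ is orthogonal to quadratic polynomials on each period. For small $\alpha>0$, put $\alpha_k=\alpha(k+1)^{-2}$ and
$$
a(x_1)=\prod_{k\ge0}\frac{1+\alpha_k\tau(8^kx_1)}{1+\alpha_k},\qquad\nu(x,t)=1-\chi_Q(x)(1-a(x_1))e^{-t^2}.
$$
Then $1-c\alpha\le a\le1$, Assumption 2.1 holds, and
$$
|F(b)-b|\le c\alpha|b|\ \text{ in }\Omega,\qquad|F(b)-ab|\le c|b|^2\ \text{ in }Q. \tag{6.1}
$$

Let $T\subset\overline Q$ be a tetrahedron, and let $I$ be its projection to the $x_1$-axis. The cross-sectional area of $T$ is a quadratic polynomial on $I$, and the factors of $a$ with $k<n$ are constant on $I$. For any quadratic $p$, removing the finest factor repeatedly shows that
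$$\int_Ip\prod_{k=n}^l\big(1\pm\alpha_k\tau(8^kx_1)\big)\,dx_1=\int_Ip\,dx_1\qquad(l\ge n).$$
Since $(1+\alpha_k\tau)^{-1}=(1-\alpha_k\tau)/(1-\alpha_k^2)$, the means over $T$ and $I$ satisfy
$$
\langle a\rangle_T\langle1/a\rangle_I=\prod_{k\ge n}(1-\alpha_k^2)^{-1}=:1+\gamma_n,\qquad\gamma_n\asymp\alpha^2n^{-3}. \tag{6.2}
$$

*Step 2: a test current.* Let $v=\operatorname{curl}(\varrho e_3)\in U$, where $\varrho\in C_c^\infty(\Omega_c)$ has integral one and is radial, with support in a small ball about a point $x_0$. Let $B^0$ be the induction generated by $v$ when $\nu\equiv1$. Then $B^0=\varrho e_3+\nabla\varphi$ with $-\Delta\varphi=\partial_3\varrho$. Outside that ball, $\varphi$ is the sum of $\partial_3(4\pi|x-x_0|)^{-1}$ and a function harmonic in $\Omega$.

If $\partial_1B^0_2$ vanished on $Q$, analytic continuation would make $\partial_1\partial_2\partial_3|x-x_0|^{-1}$ bounded near $x_0$, which it is not. We can therefore fix $\Psi\in C_c^\infty(Q)$, independent of $\alpha$, with $(\partial_1\Psi,B_2^0)=-2$.

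*Step 3: the data.* Put $z(x_1)=\int_0^{x_1}1/a$. On $Q$ define
$$\psi(x)=\Psi(z(x_1),x_2,x_3),\qquad\Psi_j(x)=(\partial_j\Psi)(z(x_1),x_2,x_3).$$
These functions are Lipschitz and compactly supported in $Q$, and we extend them by zero. Let
$$P^*=\operatorname{curl}(\psi e_3)=(\Psi_2,-\Psi_1/a,0),\qquad y_d=-\operatorname{curl}(aP^*).$$
We have $aP^*=(a\Psi_2,-\Psi_1,0)$, and the curl does not differentiate the first component in $x_1$. So $y_d$ is bounded.

Let $u\in U$ and $B=\operatorname{curl}G(u)$. Then $(F(B),P^*)=(u,\psi e_3)_c=0$, and (6.1) gives
$$
f(u)-f(0)\ge\tfrac\kappa2\|u\|_c^2+(aB-F(B),P^*)\ge(\tfrac\kappa2-c)\|u\|_c^2.
$$
For large $\kappa$, the control $\bar u=0$ is therefore the unique minimizer and has quadratic growth.

*Step 4: the discrete problem.* Let $z_h$ be the piecewise linear interpolant of $z$ on the grid, so that $z_h'=\langle1/a\rangle_I$ on $I$. Let $\phi_h\in V_h$ be the Nédélec interpolant of $\Psi(z_h(x_1),x_2,x_3)e_3$, extended by zero outside $Q$. The interpolated field is continuous and bounded in $W^{2,\infty}$ on each tetrahedron, uniformly in $h$. Hence $C_h=\operatorname{curl}\phi_h$ is supported in $\overline Q$ and satisfies, uniformly,
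$$
C_h=(\Psi_2,-z_h'\Psi_1,0)+O(h),\qquad a(P^*-C_h)=(az_h'-1)\Psi_1e_2+O(h).
$$

Let $\lambda>0$ and $B_h=\operatorname{curl}G_h(\lambda v)$. This field is elementwise constant, and $\|B_h\|\le c\lambda$. Since $v\in U$, the first equation of (5.1) holds for all test functions in $V_h$, and so $(F(B_h),C_h)=0$. From (6.1) and (6.2) we obtain
$$
\begin{aligned}
-(y_d,G_h(\lambda v))&=(a(P^*-C_h),B_h)+(aB_h-F(B_h),C_h)\\
&=\gamma_n(\Psi_1e_2,B_h)+O(h\lambda+\lambda^2).
\end{aligned}
$$
Comparing $B_h$ with the Galerkin approximation of $\lambda B^0$ and using (6.1), we get $\|B_h/\lambda-B^0\|\le c\alpha+o(1)$ as $h\to0$, uniformly in $\lambda$. Also $|\Psi_1-\partial_1\Psi|\le c\alpha$. We fix $\alpha$ so small that $(\Psi_1e_2,B_h)\le-\lambda$ for all small $h$. Then (5.3) gives
$$
f_h(\bar u_h)-f_h(0)\le f_h(\lambda v)-f_h(0)\le-\gamma_n\lambda+c(h\lambda+\lambda^2).
$$
Since $h=o(\gamma_n)$, taking $\lambda$ to be a small multiple of $\gamma_n$ makes the right side at most $-c\gamma_n^2$. On the other hand,
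$$f_h(\bar u_h)-f_h(0)\ge-\|y_d\|\,\|G_h(\bar u_h)\|\ge-c\|\bar u_h\|_c.$$
Thus $\|\bar u_h\|_c\ge c\gamma_n^2\ge cn^{-6}$ for large $n$. ∎

## Appendix

*Proof of Lemma 4.2.* We follow the classical treatment of diffraction problems [15, 16], which works with the tangential derivatives and the normal flux.

On a small ball in $\Omega\setminus\overline\Omega_c$, the field $F(\bar B)$ is a gradient $\nabla\varphi$. Since $\operatorname{div}\bar B=0$,
$$\operatorname{div}\mathcal M(x,\nabla\varphi)=0,\qquad\mathcal M(x,\cdot)=F(x,\cdot)^{-1}.$$
If the ball meets $\Sigma$, a smooth change of variables maps $\Sigma$ into $\{x_3=0\}$ and preserves the form of this equation. The transformed $\mathcal M(x,\xi)$ is piecewise $C^3$ and satisfies $\mathcal M(x,0)=0$ and $|\nabla_x\mathcal M|\le c(1+|\xi|)$. Its Jacobian $\nabla_\xi\mathcal M$ is symmetric, bounded, and uniformly positive definite. All statements below are local.

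Difference quotients in the directions $j=1,2$ show that $\varphi_j=\partial_j\varphi$ belongs to $H^1$ and solves
$$
\operatorname{div}(M\nabla\varphi_j+T_j)=0,\qquad M=\nabla_\xi\mathcal M(x,\nabla\varphi),\quad T_j=(\partial_{x_j}\mathcal M)(x,\nabla\varphi). \tag{A.1}
$$
By the chain rule and the equation for $\varphi$, the flux $\beta=\mathcal M_3(x,\nabla\varphi)$ satisfies, across the interface,
$$
\partial_j\beta=(M\nabla\varphi_j+T_j)_3\quad(j=1,2),\qquad\partial_3\beta=-\sum_{j=1}^2(M\nabla\varphi_j+T_j)_j .
$$
Hence $W=(\varphi_1,\varphi_2,\beta)$ belongs to $H^1$, and
$$
|\nabla W|\le c(1+|\nabla\varphi|+|\nabla\varphi_1|+|\nabla\varphi_2|). \tag{A.2}
$$
Because $\partial\mathcal M_3/\partial\xi_3\ge c>0$, the gradient $\nabla\varphi$ is a piecewise $C^1$ function of $(x,W)$, and $|\nabla\varphi|\le c|W|$. Sobolev's embedding gives $\nabla\varphi,T_j\in L^6$.

The De Giorgi–Nash theorem [13, Theorem 8.24], applied to (A.1), yields $\varphi_j\in C^{0,\alpha}$ for some $\alpha\in(0,\frac12]$. On a ball $O_\rho$ of radius $\rho$, the $L^6$-bound gives $\int_{O_\rho}(1+|\nabla\varphi|)^2dx\le c\rho^2$. Caccioppoli's inequality for (A.1), together with (A.2), then gives
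$$\int_{O_\rho}|\nabla W|^2dx\le c\rho^{1+2\alpha}.$$
By Morrey's lemma [13, Theorem 7.19], $W\in C^{0,\alpha}$. So $\nabla\varphi$, $M$, and $T_j$ are piecewise Hölder continuous, and (L2) shows that $\nabla\varphi_j$ is bounded. By (A.2), $W$ is Lipschitz. Therefore $\nabla\varphi$ and $\bar B$ are piecewise Lipschitz. Every bound depends on the solution only through $\|\nabla\varphi\|_{L^2}\le c\|\bar u\|_c$. ∎
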